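# A Short Proof of the Optimal Noise Structure for Label Protection in Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marvell, a method of Li et al. (2022), hides labels in two-party split learning by adding class-dependent Gaussian noise to gradients. Its main theorem says that the best pair of commuting noise covariances has a rank-one-plus-identity form, determined by a problem in four scalar variables. We prove this theorem with a single substitution. In each covariance, we keep the largest eigenvalue, align its eigenvector with the difference of the class means, and replace the other eigenvalues by their geometric mean. The argument rests on the AM–GM inequality and has no case analysis. It also shows that the commutativity assumption is unnecessary and that the optimum is unique. We include a short proof of the accompanying bound on the leak AUC.

## 1 Introduction

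In *split learning* (Gupta and Raskar, 2018), two parties each train one part of a neural network. For example, a media platform may hold the features of its users, while an advertiser knows which users made a purchase. For every training example, the party holding the labels sends a gradient to the party holding the features. Li et al. (2022) showed that these gradients can reveal the labels almost completely.

Their defense, Marvell, rests on two theorems. The first bounds the success of any attacker by the symmetrized KL divergence between the two classes of perturbed gradients. The second, which is the main result, finds the Gaussian noise minimizing this divergence under a power budget. It reduces an optimization over two $d\times d$ matrices to one over four numbers. Its original proof assumes that the matrices commute and optimizes their eigenvectors and eigenvalues in several stages. Our contributions are as follows:

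1. We prove the main theorem with one substitution, which increases neither the divergence nor the noise power (Theorem 2, Appendix A.3).
2. The same proof covers all pairs of covariances, commuting or not. One more paragraph gives uniqueness.
3. We prove the leak AUC bound without integrating along the ROC curve (Theorem 1, Appendix A.2).

Our theorems are numbered as in Li et al., and we use no result from their paper.

## 2 Related Work

**Noise design for label protection.** The closest work is Li et al. (2022), whose proof of Theorem 2 is the only earlier one we know. We keep their idea of aligning the top eigenvector with the difference of the means. Section 5 compares the two arguments. Yang et al. (2022) and Ramakrishna et al. (2023) also design noise to hide labels, but under differential privacy criteria.

**Geometric means and trace inequalities.** Applying AM–GM to all eigenvalues but one is a classical way to relate an eigenvalue to the trace and determinant (see Merikoski and Virtanen, 1997). Taking geometric means of feasible points is standard in geometric programming (Duffin et al., 1967), and Soloveychik and Wiesel (2013) combine its matrix version with symmetry in covariance estimation. Our Lemma 1(ii) could also be deduced from the trace inequality of Ruhe (1970) and AM–GM. We prove it directly.

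**Bounds on the AUC.** Shapiro (1999) and Kang and Hajek (2021) bound the AUC through the Bhattacharyya coefficient, and Khajavi and Kuh (2016) through the KL divergence. Li et al., and later Saberi et al. (2023), obtain a total variation bound by integrating an upper envelope of the ROC curve. We reach that bound from two standard tools: the ranking interpretation of the AUC (Bamber, 1975) and the common part of two measures, familiar from maximal coupling.

## 3 Label Leakage and Its Measurement

**Setup.** An example with label $i\in\{0,1\}$ produces a random gradient $g^{(i)}\in\mathbb R^d$. The label party adds independent zero-mean noise $\eta^{(i)}$ and sends the sum, whose law we denote by $\widetilde P^{(i)}$.

**Leak AUC.** The adversary ranks examples by a measurable score $r:\mathbb R^d\to\mathbb R$. For independent $X\sim\widetilde P^{(1)}$ and $Y\sim\widetilde P^{(0)}$, its *leak AUC* is
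$$
\mathrm{AUC}(r)=\Pr[r(X)>r(Y)]+\tfrac12\Pr[r(X)=r(Y)]. \tag{1}
$$
Appendix A.1 relates this to the integral used by Li et al. We also write
$$
\mathrm{sumKL}=\mathrm{KL}(\widetilde P^{(1)}\,\|\,\widetilde P^{(0)})+\mathrm{KL}(\widetilde P^{(0)}\,\|\,\widetilde P^{(1)}).
$$

## 4 Optimal Protection

**The objective.** The first theorem, proved in Appendix A.2, explains why the label party should make sumKL small.

**Theorem 1.** *If $0\le\epsilon<4$ and $\mathrm{sumKL}\le\epsilon$, then every score $r$ satisfies*
$$
\mathrm{AUC}(r)\le \frac12+\frac{\sqrt\epsilon}{2}-\frac{\epsilon}{8}.
$$

**The Gaussian model.** Following Li et al., let
$$
g^{(1)}\sim\mathcal N(\bar g^{(1)},vI),\qquad g^{(0)}\sim\mathcal N(\bar g^{(0)},uI),\qquad \eta^{(i)}\sim\mathcal N(0,\Sigma_i),
$$
with $\Delta g=\bar g^{(1)}-\bar g^{(0)}\neq0$. Let $p\in(0,1)$ be the proportion of positive examples and $P\ge0$ the power budget. We take $d\ge2$ and $u,v>0$; Remark 3 treats the boundary cases. The design problem is
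$$
\min_{\Sigma_1,\Sigma_0\succeq0}\ \mathrm{sumKL}\qquad\text{subject to}\qquad p\operatorname{tr}\Sigma_1+(1-p)\operatorname{tr}\Sigma_0\le P. \tag{2}
$$
Li et al. add the constraint $\Sigma_1\Sigma_0=\Sigma_0\Sigma_1$. The following statement contains their main theorem.

**Theorem 2.** *With or without the commutativity constraint, problem (2) has the unique solution*
$$
\Sigma_i^*=\frac{\lambda_1^{(i)*}-\lambda_2^{(i)*}}{\|\Delta g\|_2^2}\,\Delta g\,\Delta g^\top+\lambda_2^{(i)*}I,\qquad i=0,1, \tag{3}
$$
*where $(\lambda_1^{(0)*},\lambda_2^{(0)*},\lambda_1^{(1)*},\lambda_2^{(1)*})$ is the unique solution of*
$$
\begin{aligned}
\min\quad&(d-1)\left(\frac{\lambda_2^{(0)}+u}{\lambda_2^{(1)}+v}+\frac{\lambda_2^{(1)}+v}{\lambda_2^{(0)}+u}\right)+\frac{\lambda_1^{(0)}+u+\|\Delta g\|_2^2}{\lambda_1^{(1)}+v}+\frac{\lambda_1^{(1)}+v+\|\Delta g\|_2^2}{\lambda_1^{(0)}+u}\\
\text{s.t.}\quad&p\big(\lambda_1^{(1)}+(d-1)\lambda_2^{(1)}\big)+(1-p)\big(\lambda_1^{(0)}+(d-1)\lambda_2^{(0)}\big)\le P,\\
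&0\le\lambda_2^{(1)}\le\lambda_1^{(1)},\qquad 0\le\lambda_2^{(0)}\le\lambda_1^{(0)}.
\end{aligned}\tag{4}
$$

The proof is in Appendix A.3.

## 5 Comparison with the Original Proof

Li et al. prove Theorem 2 in four stages:

1. They diagonalize the commuting covariances together, with both lists of eigenvalues decreasing.
2. They minimize over the common eigenbasis.
3. They minimize each remaining pair $(\lambda_j^{(1)},\lambda_j^{(0)})$ along a segment $p\lambda_j^{(1)}+(1-p)\lambda_j^{(0)}=c$, distinguishing $u<v$ from $u\ge v$. They conclude that one member of each pair vanishes.
4. They equalize the surviving variables by Jensen's inequality.

Two of these stages need more argument than is given. In stage 1, commuting matrices need not admit a common decreasing order, as $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ show. In stage 3, the minimum need not lie at an endpoint of the segment: for $u=v$ and $c>0$, it lies at $\lambda_j^{(1)}=\lambda_j^{(0)}=c$. Neither issue affects the truth of the theorem.

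Stage 3 is there because $x/y+y/x$ is not jointly convex, so one variable must be eliminated before taking arithmetic means. Geometric means respect ratios and so can be applied to both classes at once. They also preserve determinants, which lets us compare $\operatorname{tr}(A^{-1}B)$ before and after the substitution without matching the eigenvectors of $A$ to those of $B$. The four stages thus become one short lemma.

## 6 Conclusion

Marvell's noise structure follows from one substitution, and it is optimal among all pairs of zero-mean Gaussian noise distributions in its model.

**Open questions.** Our proof uses isotropy of the clean gradients to keep the substituted matrices feasible. It would be interesting to find a comparable reduction for anisotropic gradients, or for several classes whose means are not collinear.

## A Appendix

### A.1 The leak AUC as a ranking probability

Li et al. write the AUC as $\int_\infty^{-\infty}\mathrm{TPR}_r(t)\,d\mathrm{FPR}_r(t)$, where $\mathrm{TPR}_r(t)=\Pr[r(X)>t]$ and $\mathrm{FPR}_r(t)=\Pr[r(Y)>t]$. The measure $-d\mathrm{FPR}_r$ is the law of $r(Y)$, so this integral equals $\Pr[r(X)>r(Y)]$. Definition (1) adds the usual half credit for ties. An upper bound on (1) therefore holds under either convention.

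### A.2 Proof of Theorem 1

We use Pinsker's inequality (Tsybakov, 2009, Lemma 2.5): probability measures $Q,Q'$ satisfy $2\,\mathrm{TV}(Q,Q')^2\le\mathrm{KL}(Q\|Q')$, where $\mathrm{TV}(Q,Q')=\sup_E|Q(E)-Q'(E)|$.

*Proof.* Let $\tau=\mathrm{TV}(\widetilde P^{(1)},\widetilde P^{(0)})$. Let $M$ be the measure whose density is the minimum of the densities of $\widetilde P^{(1)}$ and $\widetilde P^{(0)}$ with respect to their sum. Its total mass is $1-\tau$.

Let $k(x,y)$ be $1$, $\frac12$ or $0$ according as $r(x)$ is less than, equal to or greater than $r(y)$. Since $k\ge0$ and $k(x,y)+k(y,x)=1$,
$$
1-\mathrm{AUC}(r)=\iint k\,d\widetilde P^{(1)}(x)\,d\widetilde P^{(0)}(y)\ \ge\ \iint k\,dM(x)\,dM(y)=\frac{(1-\tau)^2}{2}.
$$
Adding Pinsker's inequality in the two directions gives $4\tau^2\le\epsilon$, so $1-\tau\ge1-\sqrt\epsilon/2>0$. Hence
$$
\mathrm{AUC}(r)\le1-\frac12\Big(1-\frac{\sqrt\epsilon}{2}\Big)^2=\frac12+\frac{\sqrt\epsilon}2-\frac\epsilon8.\qquad\blacksquare
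$$

### A.3 Proof and Interpretation of Theorem 2

Put $e=\Delta g/\|\Delta g\|_2$. For a positive definite matrix $A$, let $a$ be its largest eigenvalue and $\alpha$ the geometric mean of its other $d-1$ eigenvalues, counted with multiplicity. Define
$$
A^\circ=a\,ee^\top+\alpha\,(I-ee^\top).
$$
Then $\lambda_{\min}(A)\le\alpha\le a$ and $\det A=a\alpha^{d-1}$. For a second matrix $B$, we call the corresponding numbers $b$ and $\beta$.

**Lemma 1.** *Let $A$ and $B$ be positive definite.*

*(i) We have $\operatorname{tr}A^\circ\le\operatorname{tr}A$ and $e^\top(A^\circ)^{-1}e\le e^\top A^{-1}e$. If both are equalities, then $A=A^\circ$.*

*(ii) We have $\operatorname{tr}\big((A^\circ)^{-1}B^\circ\big)\le\operatorname{tr}(A^{-1}B)$.*

*Proof.* (i) The first inequality is AM–GM, and equality means that the other $d-1$ eigenvalues all equal $\alpha$. The second holds because its left side, $1/a$, is the least eigenvalue of $A^{-1}$, and equality means that $Ae=ae$. These two conditions together say that $A=A^\circ$.

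(ii) Let $\mu_1\ge\dots\ge\mu_d>0$ be the eigenvalues of $A^{-1/2}BA^{-1/2}$. Their sum is $\operatorname{tr}(A^{-1}B)$ and their product is $D=\det B/\det A$. Consider the convex function
$$
h(x)=x+(d-1)(D/x)^{1/(d-1)},\qquad x>0.
$$
For each $j$, AM–GM applied to the $\mu_i$ with $i\ne j$ gives $h(\mu_j)\le\operatorname{tr}(A^{-1}B)$. Taking largest eigenvalues in $\mu_dA\preceq B\preceq\mu_1A$ gives $\mu_d\le b/a\le\mu_1$. By convexity,
$$
\operatorname{tr}\big((A^\circ)^{-1}B^\circ\big)=\frac ba+(d-1)\frac\beta\alpha=h(b/a)\le\max\{h(\mu_d),h(\mu_1)\}\le\operatorname{tr}(A^{-1}B).\qquad\blacksquare
$$

*Proof of Theorem 2.* Write $A=vI+\Sigma_1$ and $B=uI+\Sigma_0$. By the formula for the KL divergence between Gaussians, $2\,\mathrm{sumKL}+2d$ equals
$$
F(A,B)=\operatorname{tr}(A^{-1}B)+\operatorname{tr}(B^{-1}A)+\|\Delta g\|_2^2\,e^\top A^{-1}e+\|\Delta g\|_2^2\,e^\top B^{-1}e.
$$
With $P'=P+d\,(pv+(1-p)u)$, problem (2) is to minimize $F$ subject to
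$$
A\succeq vI,\qquad B\succeq uI,\qquad W(A,B):=p\operatorname{tr}A+(1-p)\operatorname{tr}B\le P'.
$$
A minimizer exists by compactness. Moreover,
$$
\text{every minimizer satisfies } W=P'. \tag{5}
$$
Otherwise $(tA,tB)$ would be feasible for some $t>1$, and this scaling fixes the first two terms of $F$ and strictly lowers the last two.

**Form of the solution.** Let $(A,B)$ be a minimizer. We have $A^\circ\succeq vI$ and $B^\circ\succeq uI$, and by Lemma 1 no term of $F$ or $W$ increases on passing to $(A^\circ,B^\circ)$. So this pair is also a minimizer, and every term of $F$ is unchanged. By (5), both terms of $W$ are unchanged too. Lemma 1(i) now gives $A=A^\circ$ and $B=B^\circ$.

Feasible pairs with $A=A^\circ$ and $B=B^\circ$ correspond bijectively to feasible points of (4), through
$$
(a,\alpha,b,\beta)=\big(\lambda_1^{(1)}+v,\ \lambda_2^{(1)}+v,\ \lambda_1^{(0)}+u,\ \lambda_2^{(0)}+u\big).
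$$
Under this correspondence, $F$ becomes the objective of (4) and $\Sigma_i$ takes the form (3). Thus the solutions of (2) are exactly the pairs (3) built from solutions of (4). These pairs commute, so imposing commutativity changes neither the minimum nor the minimizers.

**Uniqueness.** Suppose there are two distinct minimizing pairs. Both are diagonal in any orthonormal basis beginning with $e$. Their entrywise geometric mean again satisfies $A\succeq vI$ and $B\succeq uI$. On diagonal pairs, $F$ and $W$ are positive combinations of monomials in the diagonal entries, with exponents in $\{0,\pm1\}$. So by AM–GM, their values at the new pair are at most the averages of their values at the old pairs. For $W$ the inequality is strict, since some diagonal entry differs. The new pair is then a minimizer with $W<P'$, contradicting (5). $\blacksquare$

**Remark 1 (Interpretation).** Passing from $A$ to $A^\circ$ keeps the volume of the covariance ellipsoid and the length of its longest axis. It turns that axis toward $\Delta g$ and makes the cross-section round. The turn hides the difference of the means, and the rounding saves power.

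**Remark 2 (Facts used by the solver).** The Marvell algorithm relies on two further properties. The first is that the budget is exhausted, which is (5). The second is that $\lambda_2^{(0)*}=0$ if $u\ge v$, and symmetrically $\lambda_2^{(1)*}=0$ if $v\ge u$.

To prove the second, suppose that $u\ge v$ and that $\beta>u$ at the optimum. Replace $(\alpha,\beta)$ by $(\min\{\alpha,u\},u)$. This keeps the pair feasible and strictly lowers $W$. The ratio $\alpha/\beta$ either becomes $1$ or increases toward $1$, so $\alpha/\beta+\beta/\alpha$, and hence $F$, does not increase. This contradicts (5).

**Remark 3 (Boundary cases).**

- If $d=1$, the variables $\lambda_2^{(i)}$ drop out of (3) and out of the objective and budget in (4). What remains of (4) is problem (2) itself.
- If $v=0<u$ and $P>0$, a singular $A$ gives infinite sumKL, and feasible positive definite pairs exist. On these pairs $F\ge u\operatorname{tr}A^{-1}$, so the feasible sublevel sets are compact and the proof applies unchanged. The case $u=0<v$ is symmetric.
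- If $d\ge2$ and $u=v=0$, problem (4) has no solution, so the theorem cannot be stated. Its objective is defined only when all four variables are positive. Halving both $\lambda_2^{(i)}$ then frees power without changing the objective, and scaling all four variables up slightly gives a strictly better point.
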